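\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\title{\textbf{Short Proofs for Fairness in the Multi-Secretary Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent
This note gives short, self-contained proofs of the central results of Papasotiropoulos and Pishbin on Extended Justified Representation (EJR) in online elections with cardinal ballots. Their three impossibility theorems for approximate EJR, which concern deterministic rules and worst-case arrivals, follow from one pigeonhole argument with one voter. Their guarantee for the Online Method of Equal Shares, which concerns single-approval ballots, random arrivals and a fixed committee size, follows from one calculation with relative ranks. For this guarantee we assume that Equal Shares is completed by a fixed priority order, such as total utility with fixed tie-breaking, and we show that it fails for some other completions.}

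\tableofcontents

\section{Introduction}

In the \emph{secretary problem}, applicants are interviewed one at a time and each must be hired or turned away on the spot \citep{dynkin}. When there are $k$ positions and the decisions belong to a group of voters, one may ask that the hires represent the voters proportionally. \citet{do} studied this question for approval ballots and showed that \emph{Extended Justified Representation} (EJR) can be approximated online. \citet{pp} turned to \emph{cardinal ballots} and reached two main conclusions. In the worst case, three natural relaxations of EJR are all unattainable (their Theorems~1--3). Under random arrivals, if every voter supports at most one candidate, their \emph{Online Method of Equal Shares} achieves EJR up to $p$ candidates with probability at least $e^{-(k-p)}$ in the limit of many candidates (their Theorem~6). We reprove both. The idea behind the first is visible in a small instance.

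\begin{example}
\textit{A single voter has $k=2$ positions to fill. Six candidates arrive from left to right, with the utilities in the first row.}
\begin{center}
\begin{tabular}{l|cccccc}
\toprule
 & $c_1$ & $c_2$ & $c_3$ & $c_4$ & $c_5$ & $c_6$\\
\midrule
Original & $1$ & $1$ & $10$ & $10$ & $100$ & $100$\\
Modified & $1$ & $1$ & $10$ & $10$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
\textit{Any rule skips one of the three pairs entirely. Suppose it skips $\{c_3,c_4\}$. Being online, it also skips this pair in the second row. There, EJR promises the voter a utility of $20$. She receives at most $2$, and one extra candidate would bring her to at most $12$.}
\end{example}

The tools we use are classical. Offering ever more valuable items and then cutting off the supply is the usual adversary for online knapsack. \citet[Theorem~4.1]{cohen} use batches of growing value in this way against a relaxation of envy-freeness in online fair division, and theirs is the construction closest to ours. Ending a stream with unsupported candidates is also a step in the arguments of \citet{do} and \citet{pp}. On the positive side, Online Equal Shares adapts the \textsc{Virtual} algorithm of \citet{babaioff}, who showed that it hires each one of the $k$ best candidates with probability about $1/e$. We need all $k$ at once. That objective is an old one in optimal stopping \citep{glasser,preater,bruss}, as is our tool for it, the independence of relative ranks \citep{renyi}. \citet{mladenovic} also sum over the possible hiring times, to compute the competitive ratio of a variant of \textsc{Virtual}.

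\paragraph*{Contributions.}
\citet{pp} prove their impossibility theorems with three different instances, arguing in each that a sequence of hires is forced. Theorem~\ref{thm:neg} needs one instance and no forced hires. It also covers every nontrivial combination of the three relaxations.\footnote{It also avoids two steps of the original proofs that need repair. The proof of their Theorem~2 forces hires through claims to a single candidate, but such a claim is always met once an extra candidate is allowed. The proof of their Theorem~3 ends with a claim to $k$ candidates, which no group is large enough to make when $\delta>1$.}

Their proof for Online Equal Shares compares affordability across runs of the offline rule, bounds the hiring probability of each offline winner, multiplies these bounds, and invokes the proportionality theorem for Equal Shares. The multiplication is not accompanied by an argument for independence. Theorem~\ref{thm:pos} replaces these steps by an explicit event on which the whole offline committee is hired. This gives a bound for finitely many candidates that tends to $e^{-k}$. For $p\geq1$ the probability turns out to be $1$. We make explicit an assumption on how Equal Shares fills its unused seats. It holds for the utilitarian completion adopted by \citet{pp}, with fixed tie-breaking, and Example~\ref{ex:completion} shows that it cannot simply be dropped.

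\section{Preliminaries}

An \emph{election} has a set $C$ of $m$ candidates, a set $V$ of $n$ voters, and a committee size $k$ with $2\leq k<m$. Each voter $v$ has a utility $u_v(c)\geq0$ for each candidate $c$, and \emph{supports} $c$ if $u_v(c)>0$. Functions on $C$ are extended to sets by summation. \emph{Range ballots} are utilities bounded by a given number $B$. In a \emph{single-approval} election, every voter supports at most one candidate.

An outcome $W\subseteq C$ is \emph{feasible} if $|W|\leq k$. An \emph{online rule} is a deterministic algorithm that knows $n$, $m$ and $k$ and builds a feasible outcome as the candidates arrive. It learns the utilities for a candidate on arrival, and must irrevocably hire or reject that candidate before seeing the next.

\subsection{Fairness Notions from Social Choice}

EJR is due to \citet{aziz}, and its cardinal form to \citet{pps}. One definition captures all the relaxations we need.

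\begin{definition}
Let $\alpha\colon C\to\mathbb{R}_{\geq0}$ and $T\subseteq C$. A nonempty group $S\subseteq V$ is \emph{$(\alpha,T)$-cohesive} if $|S|/n\geq|T|/k$ and $u_v(c)\geq\alpha(c)$ whenever $v\in S$ and $c\in T$. Let $\beta\geq1$, let $\gamma\geq0$ be an integer, and let $1\leq\delta\leq k$. An outcome $W$ satisfies \emph{$(\beta,\gamma,\delta)$-EJR} if, for every $(\alpha,T)$-cohesive group $S$ with $|S|/n\geq\delta|T|/k$, there are $v\in S$ and $X\subseteq C$ such that
\[
|X|\leq\gamma\qquad\text{and}\qquad u_v(W\cup X)\geq\alpha(T)/\beta .
\]
A rule satisfies the property if all its outcomes do.
\end{definition}

EJR itself is the case $(1,0,1)$. The relaxations of \citet{pp} each change one parameter: \emph{$\beta$-EJR} is $(\beta,0,1)$, \emph{EJR up to $\gamma$ candidates} is $(1,\gamma,1)$, and \emph{EJR for $\delta$-cohesive groups} is $(1,0,\delta)$. Values below $1$ need no separate treatment, since $\beta<1$ only strengthens the requirement and $\delta<1$ has the same effect as $\delta=1$.

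The \emph{Method of Equal Shares} (MES) \citep{ps,pps} gives every voter a budget of $k/n$ and buys candidates one by one at a price of $1$. We use only two features of its definition: a candidate is paid for by its supporters alone, and buying stops exactly when no remaining candidate can be afforded by its supporters. Since MES may buy fewer than $k$ candidates, it is followed by a \emph{completion}. A \emph{priority completion} fills the unused seats according to a strict order on $C$ that does not depend on the arrival order. The utilitarian completion is the case where candidates are ordered by total utility, with ties broken by fixed labels.

\section{Proportional Selection under Worst-Case Arrivals}

All three impossibility results are cases of the following statement.

\begin{theorem}\label{thm:neg}
Fix $k\geq2$. If $\beta\gamma<\lfloor k/\delta\rfloor$, then no online rule satisfies $(\beta,\gamma,\delta)$-EJR, even for one voter with a range ballot.
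\end{theorem}

\begin{proof}
Let $s=\lfloor k/\delta\rfloor$ and choose a positive integer $L$ with $\gamma+k/L<s/\beta$. The candidates arrive in $k+1$ blocks $T_0,\dots,T_k$ of size $s$, and the only voter has utility $L^j$ for each member of $T_j$. A rule hires at most $k$ candidates, so it skips some block $T_j$.

Change all utilities after $T_j$ to $0$. Call the new utility function $u$ and the new outcome $W$. Nothing has changed up to the end of $T_j$, so the rule still skips $T_j$. Thus every member of $W$ is worth at most $L^{j-1}$, and every candidate at most $L^j$. For every $X$ with $|X|\leq\gamma$,
\[
u(W\cup X)\leq kL^{j-1}+\gamma L^j<sL^j/\beta=u(T_j)/\beta .
\]
The voter is $(u,T_j)$-cohesive and $1\geq\delta|T_j|/k$, so the property fails. The argument is unaffected by scaling, so the utilities can be placed in any range $[0,B]$ with $B>0$.
\end{proof}

The hypothesis holds for $(\beta,0,1)$ with any finite $\beta$, for $(1,\gamma,1)$ with $\gamma\leq k-1$, and for $(1,0,\delta)$ with $\delta\leq k$. These are Theorems~1, 2 and~3 of \citet{pp}. As in their constructions, scores within the range may be fractional. If integer scores are required, the range $B=L^k$ suffices.

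The hypothesis is also necessary: if $\beta\gamma\geq s$, then every outcome satisfies the property. Indeed, every relevant $T$ has $|T|\leq s$, so its $\min\{\gamma,|T|\}$ members of largest $\alpha$ form a set $X$ with $\alpha(X)\geq\min\{1,\gamma/s\}\,\alpha(T)\geq\alpha(T)/\beta$.

\section{Proportional Selection under Random Arrivals}

From now on, the candidates arrive in uniformly random order.

\subsection{Online Method of Equal Shares}

Let $t=\lfloor m/e\rfloor$ and assume $t\geq k$. \emph{Online MES} \citep{pp} rejects the first $t$ candidates and applies completed MES to them. We call the $k$ winners the \emph{reference candidates}. They form the initial \emph{running committee}. When a later candidate $c$ arrives, completed MES is applied to the running committee together with $c$, and leaves out one of these $k+1$ candidates. The other $k$ become the running committee, and $c$ is hired exactly if the one left out is a reference candidate. As a \emph{safeguard}, once the number of vacant seats equals the number of candidates still to be decided, all of those candidates are hired.\footnote{This follows the prose description in \citet{pp}. Their pseudocode updates the running committee only when a candidate is hired. The proof below covers both versions, because on the events $G_I$ every update comes with a hire.}

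\begin{theorem}\label{thm:pos}
Consider a single-approval election with uniformly random arrivals and $t=\lfloor m/e\rfloor\geq k$. Online MES with a priority completion returns a feasible outcome. This outcome always satisfies EJR up to $p$ candidates for every $p\geq1$, and it satisfies EJR with probability at least
\[
\left(\frac{t-k}{m}\,\ln\frac{m-k}{t}\right)^{k}.
\]
In particular, for fixed $k$ and $0\leq p<k$, it satisfies EJR up to $p$ candidates with probability at least $e^{-(k-p)}-o(1)$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Each ordinary hire removes a different reference candidate, and the safeguard only fills vacant seats. Hence the outcome is feasible.

\smallskip\noindent\emph{It suffices to hire the top $k$ of a fixed ranking.}
Call a candidate \emph{entitled} if it has at least $n/k$ supporters. No two candidates share a supporter. So at most $k$ are entitled, and MES applied to any set of candidates buys exactly the entitled ones in it. Rank the entitled candidates above the others, and use the priority order within each class. Then completed MES always returns the $k$ best candidates offered to it.

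Let $S$ be $(\alpha,T)$-cohesive with $\alpha(T)>0$. The voters in $S$ support every $c\in T$ with $\alpha(c)>0$, so there is exactly one such $c$. It is entitled, and $u_v(c)\geq\alpha(T)$ for all $v\in S$. Taking $X=\{c\}$ shows that every outcome satisfies EJR up to one candidate. Moreover, the set of the $k$ best candidates contains $c$, so it satisfies EJR.

\smallskip\noindent\emph{An event on which the top $k$ are hired.}
Let $r_i$ be the rank of the $i$-th arrival among the first $i$ arrivals, rank $1$ being the best. Arrival orders correspond bijectively to sequences $(r_1,\dots,r_m)$ with $1\leq r_i\leq i$, so the $r_i$ are independent and uniform. For a set $I=\{i_1<\dots<i_k\}\subseteq\{t+1,\dots,m\}$, let $G_I$ be the event that
\[
r_{i_j}\leq j\quad\text{for } j=1,\dots,k,
\qquad\text{and}\qquad
r_i>k\quad\text{for all other } i>t .
\]
These events are disjoint, since on $G_I$ we have $I=\{i>t: r_i\leq k\}$.

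On $G_I$, the running committee always consists of the $k$ best candidates seen so far, with all the hired ones on top and reference candidates below them. This is true at time $t$, and an arrival with $r_i>k$ changes nothing. The arrival at time $i_j$ follows $j-1$ hires and has rank at most $j$. It therefore beats all $k-j+1$ remaining reference candidates, displaces the worst of them, and is hired. In the end, the $k$ hires are the $k$ best candidates overall. The safeguard does not interfere, as it is triggered only if all remaining positions lie in $I$.

\smallskip\noindent\emph{Its probability.}
By independence,
\[
\Pr[G_I]=\prod_{j=1}^{k}\frac{j}{i_j}\prod_{\substack{t<i\leq m\\ i\notin I}}\frac{i-k}{i}
= Q\cdot k!\prod_{i\in I}\frac1{i-k},
\qquad\text{where } Q=\prod_{i=t+1}^{m}\frac{i-k}{i}.
\]
The product $Q$ telescopes to $\prod_{h=0}^{k-1}\frac{t-h}{m-h}\geq\bigl(\frac{t-k}{m}\bigr)^k$. When we sum over $I$, the factor $k!$ turns the sum into one over ordered $k$-tuples of distinct positions. Sum out their entries one at a time. Each entry must avoid at most $k-1$ positions, so it contributes a factor of at least $\sum_{i=t+k}^{m}\frac1{i-k}\geq\ln\frac{m-k}{t}>0$. Therefore
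\[
\sum_I\Pr[G_I]\geq\left(\frac{t-k}{m}\,\ln\frac{m-k}{t}\right)^{k},
\]
which tends to $e^{-k}$ because $t/m\to1/e$.
\end{proof}

\subsection{The Role of the Completion}

A footnote of \citet{pp} says that their guarantees do not depend on the completion. That reading of their Theorem~6 is too broad, as the next example shows. The example is not needed for the proofs above.

\begin{example}\label{ex:completion}
Fix $k$ and let $m$ be large and odd. One candidate $c^*$ has $2m$ supporters. Half of the others are \emph{double}, with two supporters of utility $1$ each, and half are \emph{single}, with one supporter of utility $3$. Every voter supports exactly one candidate. Then $c^*$ is the only entitled candidate, and EJR requires hiring it.

With no completion, no reference candidate is ever left out. Only the safeguard hires, so $c^*$ is hired with probability $k/m$.

Now take the completion known as Add1U. It raises all budgets in small steps, here $1/n$, as long as MES buys at most $k$ candidates, and then fills the unused seats by total utility. If $c^*$ is among the first $t$ arrivals, it is lost. Otherwise, with probability tending to $1$, the first $t$ arrivals include more than $k$ candidates of each type, and at least $k$ further double candidates precede $c^*$. In that case all reference candidates are single: raising the budgets would buy too many double candidates at once, so total utility decides. In the subsequent runs, as long as at most $k$ double candidates are offered, raising the budgets buys them all. After $k$ double arrivals, then, every reference candidate has been left out and every seat is taken. Again the probability of EJR tends to $0$.
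\end{example}

\section{Concluding Discussion}

Both proofs reduce a question about an electorate to one about a single decision maker. The impossibility results need no disagreement among voters, only $k+1$ well-separated levels of utility. They therefore leave open what can be achieved on a short integer scale. The guarantee for Online MES rests on the fact that, for single-approval ballots and a priority completion, the offline rule selects the top $k$ of a fixed ranking. When voters support several candidates, buying one changes the budget available for others, and our argument no longer applies. It would be interesting to know for which wider classes of ballots the probability of EJR stays bounded away from zero as $m$ grows.

\end{document}
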